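\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\coloneqq}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\title[The Faber--Krahn problem for the maximal exit rate]
{On the Faber--Krahn problem for the maximal\\ exit rate of a controlled Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\lambda_*$ be the largest rate at which a drift of magnitude at most
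$2\kappa$ can expel Brownian motion from a smooth bounded domain in $\RR^d$, $d\ge2$.
We study the infimum of $\lambda_*$ over domains of unit volume, a problem posed by
Hamel, Nadirashvili and Russ.
For small $\kappa$ the ball is the only minimizer.
For large $\kappa$ the infimum exceeds $\kappa^2$ by a quantity of exact order
$\kappa^{(2d-2)/(2d-1)}$, and thin spherical shells attain this order.
In the plane the order depends on the topology: it is $\kappa^{6/7}$ among simply
connected domains, against $\kappa^{2/3}$ in general.
Among planar domains with one hole we find the sharp constant, and show that the hole
of an asymptotically optimal domain becomes round.
\end{abstract}

\maketitle

\section{Introduction}

Principal eigenvalues of non-symmetric diffusions have been studied by variational
methods since the work of Donsker and Varadhan \cite{DV}.
When the drift is controlled, the smallest achievable rate of exit from a bounded
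domain is the principal eigenvalue of a Bellman operator \cite{BB}.
Arapostathis and Borkar \cite{AB} express this rate as the value of a linear program.
Its solution is the stationary law of the $Q$-process, which is the diffusion
conditioned never to exit \cite{Pinsky}.
They also consider the eigenvalue $\lambda_*$ of the minimal operator, which is the
\emph{largest} achievable exit rate, and obtain a one-sided bound for it
\cite[Theorem~3.2]{AB}.
The logarithmic transformation on which their formula rests gives a convex
Hamiltonian for the smallest rate and a nonconvex one for the largest.

This paper concerns the effect of that nonconvexity on the optimal shape of the domain.
We take Brownian motion with generator $\Delta$ and a drift of magnitude at most $2\kappa$.
Hamel, Nadirashvili and Russ \cite{HNR1,HNR2} proved that the smallest exit rate obeys
the Faber--Krahn inequality: at fixed volume it is minimized by the ball.
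They left open the characterization of
\begin{equation}\label{E-problem}
\inf\,\bigl\{\lambda_*(D,\kappa)\,\colon \abs{D}=1\bigr\}\,,
\end{equation}
where $D\subset\RR^d$ ranges over bounded domains of class $C^{2,\alpha}$, and asked
whether balls attain it \cite[Section~1]{HNR1}.
Large drifts in a fixed domain are studied in \cite{HRR}, mainly for the smallest rate.
See \cite{LS} for mean exit times, and \cite{CF} for a recent Faber--Krahn inequality
for another nonvariational operator.

Our results on \eqref{E-problem}, for $d\ge2$, are the following.
\begin{enumerate}
\item For small $\kappa$, the ball is the unique minimizer (Theorem~\ref{T3.1}).
\item As $\kappa\to\infty$, the infimum exceeds $\kappa^2$ by a term of exact order
$\kappa^{(2d-2)/(2d-1)}$, and spherical shells attain this order.
The upper and lower constants are explicit, and their ratio tends to $1$ as
$d\to\infty$ (Theorem~\ref{T4.1}).
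For the ball this term grows at least linearly.
\item In the plane this order is $\kappa^{2/3}$, but over simply connected domains
the exact order is $\kappa^{6/7}$ (Theorem~\ref{T5.1}).
So for large $\kappa$ every nearly optimal planar domain has a hole.
\item Over planar domains with exactly one hole, the infimum equals
\begin{equation*}
\kappa^2+\bigl(3+o(1)\bigr)\bigl(2\pi^4\kappa^2\bigr)^{1/3}\qquad\text{as }\kappa\to\infty\,.
\end{equation*}
The rescaled holes of domains that realize this expansion converge in measure to a
disc (Theorem~\ref{T5.2}).
\end{enumerate}
We do not determine the sharp constant when $d\ge3$, or when several holes are allowed.
In the latter case our bounds place the coefficient of $(2\pi^4\kappa^2)^{1/3}$
between $2$ and $3$.
Intermediate values of $\kappa$, and the existence of minimizers beyond the range of
(1), also remain open.

The planar results rest on an exact identity.
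Along a level curve of the speed of the optimal $Q$-process, the direction of the
optimal control satisfies the equation of a bicycle, or Prytz planimeter
\cite{Foote,LT}, with a defect of fixed sign.
By the coarea formula, a small defect forces a large area.
We use the classical fact, explained in \cite{Foote}, that the planimeter turns by an
angle comparable to the area of a small loop.
The lower bound in (2) uses the Aleksandrov--Bakelman--Pucci method, which was applied
to eigenvalues in \cite{BNV} and to isoperimetry in \cite{Cabre}.
For (1) we use the stability theorem of Allen, Kriventsov and Neumayer \cite{AKN},
which strengthens \cite{BDV}.
The idea of deducing optimality of the ball under small perturbations from quadratic
stability is familiar from, e.g., \cite{KM}.
A passage from balls to shells, with a different mechanism, occurs for the Robin
Laplacian with negative parameter \cite{FK}.

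After fixing notation, we set up the eigenvalue problem in Section~\ref{S2}.
Sections~\ref{S3} and~\ref{S4} treat weak and strong control in all dimensions, and
Section~\ref{S5} contains the planar results.

\subsection{Notation}
We write $\fD$ for the class of bounded connected open subsets of $\RR^d$, $d\ge2$,
which are of class $C^{2,\alpha}$ for some $\alpha\in(0,1)$.
The unit ball centered at the origin is $B$, and $\omega_d\df\abs{B}$.
The Dirichlet eigenvalues of $-\Delta$ in $D$ are $\lambda_1(D)<\lambda_2(D)\le\dotsb$,
and $u_D$ is the positive first eigenfunction with $\int u_D^2=1$.
Functions in $H^1_0(D)$ are extended by zero, and $G\Subset D$ means $\overline G\subset D$.
In the plane, $e_\beta\df(\cos\beta,\sin\beta)$, and $x^\perp$ is the counterclockwise
rotation of $x$ by a right angle.
A \emph{hole} of a planar domain is a bounded component of its complement.
The letters $c$ and $C$ denote positive constants that depend only on $d$ and may
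change from line to line.

\section{The maximal exit rate problem}\label{S2}

Consider the controlled process
\begin{equation*}
X_t \,=\, x+\int_0^t U_s\,\D s+\sqrt2\,W_t\,,\qquad \abs{U_t}\le2\kappa\,,
\end{equation*}
where $\kappa>0$, $W$ is a standard Brownian motion, and $U$ is non-anticipative.
Let $\tau$ be its first exit time from $D\in\fD$. The \emph{maximal exit rate} is
\begin{equation*}
\lambda_*(D,\kappa)\,\df\,\sup_U\,\Bigl(-\limsup_{T\to\infty}\,\frac1T\log
\mathbb{P}^U_x(\tau>T)\Bigr)\,,\qquad x\in D\,.
\end{equation*}
Under a stationary Markov control $v$, the rate is the principal eigenvalue of
$\Delta+\langle v,\nabla\rangle$ \cite{BB}.
By \cite[Theorem~1.5\,(b)]{HNR1}, these eigenvalues have a maximum $\lambda$, whose
eigenfunction $\Psi\in C^2(\overline D)$ satisfies
\begin{equation*}
\Delta\Psi-2\kappa\abs{\nabla\Psi}+\lambda\Psi=0\ \text{ and }\ \Psi>0\ \text{ in }D\,,
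\qquad \Psi=0\ \text{ on }\partial D\,.
\end{equation*}
It\^o's formula gives $\mathbb{P}^U_x(\tau>T)\ge\E^{-\lambda T}\Psi(x)/\max\Psi$ for
every $U$. Hence $\lambda_*=\lambda$.
By Hopf's lemma, $\nabla\Psi\ne0$ on $\partial D$.

Define the \emph{excess rate} $\varrho(D,\kappa)\df\lambda_*(D,\kappa)-\kappa^2$.
As in \cite{AB} we work with $\psi\df\log\Psi$, which solves
\begin{equation}\label{E-psi}
\cH\psi\,\df\,-\Delta\psi-\bigl(\abs{\nabla\psi}-\kappa\bigr)^2\,=\,\varrho\quad\text{in }D\,.
\end{equation}
At $\partial D$ we have $\psi\to-\infty$ and $\abs{\nabla\psi}\to\infty$.
We often use the scaling law
\begin{equation}\label{E-scale}
\varrho(aD,\kappa/a)\,=\,a^{-2}\varrho(D,\kappa)\,,\qquad a>0\,.
\end{equation}

\begin{remark}
The optimal control is $-2\kappa\nabla\psi/\abs{\nabla\psi}$, so the associated
$Q$-process \cite[Section~3]{AB} has drift
$2(\abs{\nabla\psi}-\kappa)\nabla\psi/\abs{\nabla\psi}$.
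Our lower bounds for large $\kappa$ all estimate the volume of the region where this
drift is small.
\end{remark}

\begin{lemma}\label{L2.1}
Let $D\in\fD$ and $\varrho=\varrho(D,\kappa)$.
\begin{enumerate}
\item[(a)] Let $G\Subset D$ be open and nonempty. If $f\in C^2(G)$ tends to $-\infty$
at $\partial G$, then $\varrho\le\sup_G\cH f$.
\item[(b)] We have $\varrho\ge\lambda_1(D)$, and the function $u=\E^{\kappa\abs{x}}\Psi$ satisfies
\begin{equation}\label{E-Coulomb}
\int_D\Bigl(\abs{\nabla u}^2+\frac{(d-1)\kappa}{\abs{x}}\,u^2\Bigr)\,\le\,\varrho\int_Du^2\,.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f-\psi$ has a maximum in $G$, and there $\cH\psi\le\cH f$. This proves (a).

Let $S$ be Lipschitz with $\abs{\nabla S}=1$ a.e., and put $u=\E^{-\kappa S}\Psi$.
Then
$(\abs{\nabla\psi}-\kappa)^2\le\abs{\nabla\psi-\kappa\nabla S}^2=\abs{\nabla u}^2/u^2$.
The field $u^2\nabla\psi$ is Lipschitz on $\overline D$ and vanishes on $\partial D$.
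Multiplying \eqref{E-psi} by $u^2$ and integrating by parts, we obtain
\begin{equation*}
\int_D\bigl(\abs{\nabla u}^2+\kappa\langle\nabla S,\nabla u^2\rangle\bigr)\,\le\,\varrho\int_Du^2\,.
\end{equation*}
The choices $S=x_1$ and $S=-\abs{x}$ give (b).
\end{proof}

\section{Weak control}\label{S3}

In this section $D\in\fD$ has volume $\abs{B}$, and $\delta\df\lambda_1(D)-\lambda_1(B)$.
We use three known facts.
The Faber--Krahn inequality states that
$\lambda_1(G)\abs{G}^{2/d}\ge\lambda_1(B)\abs{B}^{2/d}$ for bounded open sets $G$,
with equality in $\fD$ only for balls.
The Krahn--Szeg\H{o} inequality states that $\lambda_2(D)\ge2^{2/d}\lambda_1(B)$.
Both can be found in \cite{Henrot}.
Finally, by \cite[Theorem~1.1]{AKN}, we can translate $D$ so that
\begin{equation}\label{E-AKN}
\int_{\RR^d}(u_D-u_B)^2\,\le\,C\delta\,.
\end{equation}
We keep $D$ in this position.
The first step is to add a weighted gradient term to \eqref{E-AKN}. Let
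\begin{equation*}
\cE(v)\df\int_{\RR^d}\bigl(\abs{\nabla v}^2-\lambda_1(B)v^2\bigr)\,,\qquad
\cN(v)\df\int_{\RR^d}\bigl(v^2+u_B^2\abs{\nabla v}^2\bigr)\,.
\end{equation*}

\begin{lemma}\label{L3.1}
For each $v\in H^1_0(D)$ there is $a\in\RR$ such that $\cN(v-au_B)\le C\,\cE(v)$.
\end{lemma}

\begin{proof}
Write $v=au_D+v_1$ with $v_1$ orthogonal to $u_D$.
Then $\cE(v)=a^2\delta+\cE(v_1)$, and
\begin{equation*}
\cE(v_1)\,\ge\,(1-2^{-2/d})\int\abs{\nabla v_1}^2\,\ge\, c\,\cN(v_1)\,.
\end{equation*}
So it suffices to show that $w\df u_D-u_B$ satisfies $\cN(w)\le C\delta$.

For $0<s<\max u_B$, let $\eta\df\bigl(\min\{1,(u_B/s-1)_+\}\bigr)^2$, so that
$\abs{\nabla\eta}^2\le Cs^{-2}\eta\,\Ind_{\{s<u_B<2s\}}$.
The function $u_D-\eta w=(1-\eta)u_D+\eta u_B$ vanishes outside $D\cup\{u_B>s\}$.
The Faber--Krahn inequality for this set gives
\begin{equation*}
\cE(u_D-\eta w)\,\ge\,-C\,\abs{\{u_B>s\}\setminus D}\,.
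\end{equation*}
Since $\eta w\in H^1_0(B)$ is $\cE$-orthogonal to $u_B$, we also have
\begin{align*}
\cE(u_D-\eta w)&\,=\,\delta+\cE\bigl((1-\eta)w\bigr)-\cE(w)\\
&\,\le\,C\delta-\frac12\int\eta\abs{\nabla w}^2+\frac{C}{s^2}\int_{\{s<u_B<2s\}}w^2\,,
\end{align*}
by Young's inequality and \eqref{E-AKN}.
Combine the two bounds, multiply by $s$, and integrate over $0<s<\max u_B$.
As $\eta=1$ where $u_B\ge2s$, this yields
\begin{equation*}
\int u_B^2\abs{\nabla w}^2\,\le\,C\Bigl(\delta+\int w^2+\int_{B\setminus D}u_B^2\Bigr)\,.
\end{equation*}
On $B\setminus D$ we have $u_B=-w$, so the right side is at most $C\delta$.
\end{proof}

\begin{theorem}\label{T3.1}
There is $\kappa_0=\kappa_0(d)>0$ such that, for all $\kappa\le\kappa_0$ and all
$D\in\fD$ with $\abs{D}=\abs{B}$,
\begin{equation*}
\lambda_*(D,\kappa)-\lambda_*(B,\kappa)\,\ge\,\tfrac14\bigl(\lambda_1(D)-\lambda_1(B)\bigr)\,.
\end{equation*}
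In particular, for these $\kappa$, balls are the only minimizers of $\lambda_*$ at this volume.
\end{theorem}

\begin{proof}
The eigenfunction $\Psi_B$ of the ball is a decreasing function of $r=\abs{x}$
\cite[Theorem~1.6]{HNR1}.
Therefore $\varphi\df\E^{\kappa r}\Psi_B$ satisfies
\begin{equation*}
\Delta\varphi+\lambda_1(B)\varphi=V\varphi\,,\qquad
V\df\frac{(d-1)\kappa}{r}+\lambda_1(B)-\varrho(B,\kappa)\,.
\end{equation*}
Normalize it by $\varphi'(1)=u_B'(1)$.
By elliptic estimates and the simplicity of $\lambda_1(B)$, we have $\Psi_B\to u_B$ in
$C^1(\overline B)$ as $\kappa\to0$.
So for small $\kappa$, both $\varphi$ and $u_B$ lie between $c(1-r)$ and $C(1-r)$.

Let $\theta\df u_B/\varphi$ in $B$ and $\theta\df1$ elsewhere. On $(0,1)$ we have
\begin{equation*}
(r^{d-1}\varphi^2\theta')'\,=\,-r^{d-1}Vu_B\,\varphi\,,
\end{equation*}
and $r^{d-1}\varphi^2\theta'$ vanishes at both endpoints.
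Hence $\int_BVu_B\varphi=0$, which shows that $\abs{\lambda_1(B)-\varrho(B,\kappa)}\le C\kappa$.
Integrating from the nearer endpoint, we then get $\abs{\theta'}\le C\kappa(1-r)$.
Thus $\abs{\theta-1}\le C\kappa u_B^2$.

Let $u$ be as in \eqref{E-Coulomb}, and put $v\df\theta u$.
In $B$, let $g\df u/\varphi=v/u_B$. Then
\begin{align*}
\abs{\nabla u}^2+\bigl(V-\lambda_1(B)\bigr)u^2
&\,=\,\varphi^2\abs{\nabla g}^2+\tfrac12\operatorname{div}(g^2\nabla\varphi^2)\,,\\
\abs{\nabla v}^2-\lambda_1(B)v^2
&\,=\,u_B^2\abs{\nabla g}^2+\tfrac12\operatorname{div}(g^2\nabla u_B^2)\,.
\end{align*}
The field $g^2\nabla(u_B^2-\varphi^2)$ is $O(1-r)$ in $B$, so its divergence integrates to zero.
Consequently,
\begin{equation*}
\cE(v)-\cE(u)-\int Vu^2\,=\,\int_B(1-\theta^{-2})\,u_B^2\abs{\nabla g}^2-\int_{B^c}Vv^2\,.
\end{equation*}
For $w=v-au_B$ we have $u_B^2\nabla g=u_B\nabla w-w\nabla u_B$ in $B$, and $v=w$ outside $B$.
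So the right side is at most $C\kappa\,\cN(w)$, for every $a\in\RR$.
By Lemma~\ref{L3.1} it is at most $\frac12\cE(v)$ when $\kappa$ is small.
Now \eqref{E-Coulomb} gives
\begin{equation*}
\bigl(\varrho(D,\kappa)-\varrho(B,\kappa)\bigr)\int u^2\,\ge\,\cE(u)+\int Vu^2
\,\ge\,\frac12\cE(v)\,\ge\,\frac\delta2\int v^2\,\ge\,\frac\delta4\int u^2\,.\qedhere
\end{equation*}
\end{proof}

\section{Strong control}\label{S4}

By \eqref{E-Coulomb}, a ball of radius $R$ has excess rate at least $(d-1)\kappa/R$.
The smallest possible excess rate is of lower order. Define
\begin{gather*}
J_d(\sigma)\df\sigma^{1-d}\Bigl(\frac1{\sqrt{1-\sigma}}+\frac1{\sqrt{1+\sigma}}\Bigr)\,,
\qquad0<\sigma<1\,,\\
\underline c_d\df d^{d+1}\omega_d\int_\RR\frac{\D z}{(1+z^2)^d}\,,\qquad
\overline c_d\df\pi d\,\omega_d\,(d-1)^{d-1}\min J_d\,.
\end{gather*}

\begin{theorem}\label{T4.1}
Let $\varrho_\circ(\kappa)\df\inf\{\varrho(D,\kappa)\colon D\in\fD,\ \abs{D}=1\}$.
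As $\kappa\to\infty$,
\begin{equation*}
\bigl(\underline c_d-o(1)\bigr)\,\kappa^{d-1}\,\le\,\varrho_\circ(\kappa)^{d-\frac12}
\,\le\,\bigl(\overline c_d+o(1)\bigr)\,\kappa^{d-1}\,.
\end{equation*}
The upper bound is satisfied by spherical shells, and
$\overline c_d<\frac94\,\underline c_d$ for every $d\ge2$.
\end{theorem}

\begin{proof}
The quantity $\abs{D}\varrho^{d-1/2}\kappa^{1-d}$ is invariant under \eqref{E-scale}.

For the upper bound, let $\sigma$ minimize $J_d$, and put $b=\sigma/\kappa$ and $R=(d-1)/b$.
Let $P$ be the maximal solution of
\begin{equation*}
P'(r)\,=\,1+(\abs{P}-\kappa)^2-bP\,,\qquad P(R)=0\,.
\end{equation*}
For $\pm P\ge0$, the right side equals $(\abs{P}-\kappa\mp b/2)^2+1\mp\sigma-b^2/4$.
Thus, for large $\kappa$, the solution is increasing, and it tends to $\pm\infty$ at
points $r_\pm$ with $\abs{r_\pm-R}\le\pi(1\mp\sigma-b^2/4)^{-1/2}$.
Because the right side grows quadratically, $f(x)\df-\int_R^{\abs{x}}P$ tends to
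$-\infty$ at the boundary of the shell $G=\{r_-<\abs{x}<r_+\}$.
Since $P$ has the sign of $r-R$,
\begin{equation*}
\cH f\,=\,1+\Bigl(\frac{d-1}{r}-b\Bigr)P\,\le\,1\,.
\end{equation*}
Also $\abs{G}\le(\overline c_d+o(1))\kappa^{d-1}$.
Given $\varepsilon>0$, Lemma~\ref{L2.1}\,(a) therefore provides, for all large $\kappa$,
a shell of volume $(\overline c_d+\varepsilon)\kappa^{d-1}$ with $\varrho\le1$.
Rescale it to unit volume. The rescaled parameter takes all large values, and the upper bound follows.

For the lower bound, we need only consider domains of unit volume with $\varrho=o(\kappa^2)$.
After rescaling, $\varrho=1$ and still $\kappa\to\infty$.
For every $p\in\RR^d$, the function $\psi-\langle p,x\rangle$ has a maximum in $D$.
So $\nabla\psi$ maps the set $\{\nabla^2\psi\le0\}$ onto $\RR^d$.
On that set, \eqref{E-psi} and the arithmetic--geometric mean inequality give
$d^d\det(-\nabla^2\psi)\le\bigl(1+(\abs{\nabla\psi}-\kappa)^2\bigr)^d$.
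By the area formula,
\begin{equation*}
\abs{D}\,\ge\,\int_{\RR^d}\frac{d^d\,\D p}{\bigl(1+(\abs{p}-\kappa)^2\bigr)^d}
\,=\,d^{d+1}\omega_d\int_{-\kappa}^\infty\frac{(\kappa+z)^{d-1}}{(1+z^2)^d}\,\D z\,.
\end{equation*}
Divide by $\kappa^{d-1}$ and apply Fatou's lemma.

Finally, $\int_\RR(1+z^2)^{-d}\,\D z=\sqrt\pi\,\Gamma(d-\frac12)/\Gamma(d)$, which is at
least $\sqrt{\pi/(d-1/2)}$ by the log-convexity of $\Gamma$.
Evaluating $J_d$ at $\sigma=\frac{2d-2}{2d-1}$, we find
\begin{equation*}
\frac{\overline c_d}{\underline c_d}\,\le\,\sqrt{2\pi}\Bigl(1-\frac1{2d}\Bigr)^d
\Bigl(1+\frac1{\sqrt{4d-3}}\Bigr)
\,\le\,\sqrt{\frac{2\pi}{\E}}\Bigl(1+\frac1{\sqrt5}\Bigr)\,<\,\frac94\,.\qedhere
\end{equation*}
\end{proof}

\begin{remark}\label{R4.1}
With $y=\sqrt{1-\sigma^2}$ we have $J_2^2=2/\bigl(y^2(1-y)\bigr)$.
So $J_2$ has the unique minimizer $\sigma=\sqrt5/3$, and $\overline c_2=3\sqrt6\,\pi^2$.
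Also $\underline c_2=4\pi^2$.
Thus $\overline c_2^{\,2/3}=3(2\pi^4)^{1/3}$ and $\underline c_2^{2/3}=2(2\pi^4)^{1/3}$.
\end{remark}

\section{Planar domains}\label{S5}

\subsection{The bicycle equation}\label{S5.1}

Let $d=2$, and scale so that $\varrho(D,\kappa)=1$.
The function $q\df\abs{\nabla\psi}$ is smooth where it is positive, and tends to
$\infty$ at $\partial D$.
By Sard's theorem, almost every $t=\kappa+z>0$ is a regular value.
For such $t$, the set $\{q=t\}$ is a finite union of disjoint smooth Jordan curves,
which we call \emph{level curves}. The coarea formula gives
\begin{equation}\label{E-coarea}
\abs{D}\,\ge\,\int_{-\kappa}^\infty\int_{\{q=\kappa+z\}}\frac{\D s}{\abs{\nabla q}}\,\D z\,.
\end{equation}

Parametrize a level curve $\gamma$ by arclength, with $\gamma'=n^\perp$ and
$n=\nabla q/\abs{\nabla q}$. The set $\{q<t\}$ then lies to its left.
Along $\gamma$ write $-\nabla\psi=te_\beta$, with $\beta$ continuous, and let
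$2\pi k(\gamma)$ be the total increment of $\beta$.
The matrix $H=-\nabla^2\psi$ is symmetric, has trace $1+z^2$ by \eqref{E-psi}, and
satisfies $He_\beta=\nabla q$. Hence
\begin{equation*}
t\beta'\,=\,\langle e_\beta^\perp,Hn^\perp\rangle
\,=\,(1+z^2)\langle e_\beta,n\rangle-\langle He_\beta,n\rangle
\,=\,(1+z^2)\langle e_\beta^\perp,\gamma'\rangle-\abs{\nabla q}\,.
\end{equation*}
If we divide all lengths by $\ell>0$ and use the new arclength, this becomes
\begin{equation}\label{E-bike}
\beta'\,=\,\mu\,\langle e_\beta^\perp,\gamma'\rangle-\epsilon\,,\qquad\epsilon>0\,,
\end{equation}
with $\mu=\ell(1+z^2)/t$ and $\epsilon=\ell\abs{\nabla q}/t$.
The contribution of the curve to the inner integral in \eqref{E-coarea} is
\begin{equation}\label{E-contrib}
\frac{\ell^2}{t}\int_\gamma\frac{\D s}{\epsilon}\,.
\end{equation}
Without the defect $\epsilon$, equation \eqref{E-bike} describes the frame of a bicycle
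of length $1/\mu$ whose front wheel follows $\gamma$.
We call a solution of $b'=\mu\langle e_b^\perp,\gamma'\rangle$ \emph{parallel} along $\gamma$.
This notion does not depend on the parametrization or the orientation.

We also need a degree count.
Let $O$ be a connected component of $\overline D\setminus\{q<t\}$.
The field $\nabla\Psi$ has no zeros in $O$ and is normal to $\partial D$. Therefore
\begin{equation}\label{E-degree}
\sum_{\text{level curves }\gamma\subset\partial O}k(\gamma)\,=\,\nu_+(O)-\nu_-(O)\,,
\end{equation}
where $\nu_+(O)$ and $\nu_-(O)$ are the numbers of outer and inner boundary curves of
$D$ that lie in $O$.

\subsection{Simply connected domains}

The next lemma requires no bound on the length of the curve.

\begin{lemma}\label{L5.1}
Let $\gamma\colon[0,L]\to\RR^2$ be a smooth Jordan curve of unit speed, enclosing an area $A<1$.
Suppose that \eqref{E-bike} holds with $\mu=1$ and $\epsilon$ continuous, and that
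$\beta(L)-\beta(0)\ge2\pi$. Then $\int_0^L\epsilon^{-1}\,\D s\ge c/A$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $xyz$ be a triangle of diameter at most $\sqrt2$.
We claim that the parallel functions along $xy$ and along $xzy$, with the same value at
$x$, differ at $y$ by at most $C$ times its area.

Sweep out the triangle by the broken lines $Z(\cdot,h)=xz_hy$, $0\le h\le1$, where
$z_h$ moves linearly from the midpoint of $xy$ to $z$.
Let $b(\cdot,h)$ be parallel along $Z(\cdot,h)$, with the given initial value.
The function $\omega\df\partial_hb-\langle e_b^\perp,\partial_hZ\rangle$ vanishes at
$x$, equals $\partial_hb$ at $y$, and satisfies
\begin{equation*}
\partial_s\omega\,=\,-\langle e_b,\partial_sZ\rangle\,\omega-\det(\partial_sZ,\partial_hZ)\,.
\end{equation*}
The claim follows from Gronwall's inequality and integration in $h$.

\emph{Step 2.} Let $\Pi$ be a simple polygon with $\abs{\Pi}<1$.
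We construct a real function $b$ on $\partial\Pi$ which is parallel except for finitely
many jumps, whose absolute values sum to at most $C\abs{\Pi}$.

A randomly translated unit grid has on average $\abs{\Pi}$ lattice points in $\overline\Pi$.
So some translate has none, and has no vertex of $\Pi$ on its lines.
These lines meet $\Pi$ in disjoint chords, which cut it into simple polygons of diameter at most $\sqrt2$.
Triangulate these polygons by diagonals.
All vertices lie on $\partial\Pi$, so $\Pi$ can be assembled from a doubly traversed
edge by attaching one triangle at a time along a single edge.

On the initial edge, take $b$ parallel.
When $xzy$ is attached along $xy$, replace $b$ on $xy$ by the parallel function along
$xzy$ with the same initial value.
Only the jump at $y$ changes, and Step~1 bounds the change.

\emph{Step 3.} Replace $\gamma$ by a fine inscribed polygon, parametrized over $[0,L]$
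with speed at most $1$, and keep $\beta$.
The polygon is simple and has area less than $\min\{1,2A\}$.
Since $\gamma'$ is approximated uniformly, \eqref{E-bike} holds along it with a defect
$\tilde\epsilon\ge\epsilon/2$.

Take $b$ from Step~2, periodic and right-continuous.
Add a multiple of $2\pi$ so that $y\df b-\beta$ has $y(0)\in[0,2\pi)$. Then $y(L)<0$.
We have $\D y=(ay+\tilde\epsilon)\,\D s+\D j$, where $\abs{a}\le1$ and the jump measure
$\D j$ has total variation at most $CA$.
With $E(s)\df\exp\int_s^La$, it follows that
\begin{equation*}
\int_{(0,L]}E\,(\tilde\epsilon\,\D s+\D j)\,=\,y(L)-E(0)y(0)\,<\,0\,.
\end{equation*}
Since $\beta'<1$, we have $L>2\pi$.
Partition $(0,L]$ into intervals of lengths between $1$ and $2$.
The integral is negative over one of them, say $I$, and on $I$ the weight $E$ varies by
a factor of at most $\E^2$.
Hence $\int_I\epsilon\le CA$. The Cauchy--Schwarz inequality gives $\int_I\epsilon^{-1}\ge c/A$.
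\end{proof}

The matching upper bound comes from a region bounded by two catenaries.

\begin{lemma}\label{L5.2}
For every large $\kappa$, there is a simply connected planar $D\in\fD$ with
$\abs{D}=4\kappa^{3/2}$ and $\varrho(D,\kappa)\le C$.
\end{lemma}

\begin{proof}
Put
\begin{equation*}
\eta=\frac{x_2}{\kappa}\,,\quad w=\cosh\eta\,,\quad T=\tanh\eta\,,\quad
\xi=\frac{x_1}{w}\,,\quad N=\frac{\kappa}{w^2}\,,\quad R=\sqrt{\xi^2+N^{-1}}\,.
\end{equation*}
Define $\eta_0>0$ by $\cosh^2(\eta_0+1)=\kappa/2$, with $\kappa$ so large that $\tanh\eta_0\ge\frac12$.
The region $G\df\{\abs{\xi}<1,\ \abs{\eta}<\eta_0+1\}$ has area
$4\kappa\sinh(\eta_0+1)<3\kappa^{3/2}$.
In $G$ we have $N\ge2$, and $N\le2\E^2<16$ wherever $\abs{\eta}\ge\eta_0$.

For $s<1$ let $\chi(s)\df s_+^3/(1-s)$.
The functions $\chi,\chi',\chi''$ are continuous, nonnegative, and at most $C(1+\chi')^{3/2}$.
Define
\begin{equation*}
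f\df-\kappa^2\log w-\kappa\Phi\,,\qquad
\Phi\df R+N^{-1}\chi(\abs{\xi})+\chi(\abs{\eta}-\eta_0)\,.
\end{equation*}
Then $f\in C^2(G)$, and $f\to-\infty$ at $\partial G$.
It suffices to prove that $\cH f\le C$.
The lemma then follows from Lemma~\ref{L2.1}\,(a), applied to any smooth simply
connected $D\Supset G$ of area $4\kappa^{3/2}$.

By symmetry we may assume $\xi,\eta\ge0$.
Let $Y_1=\chi'(\xi)$, $Y_2=\chi'(\eta-\eta_0)$ and $Y=R^{-2}+Y_1+Y_2$.
The derivation $\sD\df\kappa\,\partial_{x_2}$ satisfies $\sD\xi=-T\xi$,
$\sD N^{-1}=2TN^{-1}$ and $\sD T=w^{-2}$.
Therefore $\abs{\sD R}\le R\le2$ and $\abs{\sD^2R}\le C$. We compute
\begin{gather*}
-\nabla f=\bigl(\kappa\Phi_\xi/w,\ \kappa T+\sD\Phi\bigr)\,,\qquad
\Phi_\xi=\frac\xi R+\frac{Y_1}{N}\,,\qquad
\sD\Phi=\sD R+\frac{T}{N}\bigl(2\chi(\xi)-\xi Y_1\bigr)+Y_2\,,\\
-\Delta f=R^{-3}+\chi''(\xi)+w^{-2}+\kappa^{-1}\sD^2\Phi\,\le\,C(1+Y)^{3/2}\,.
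\end{gather*}
Note also that $N(1-\xi^2/R^2)=R^{-2}$.

Suppose first that $R\le\frac14$. Then $\xi\le\frac14$ and $N\ge16$.
So $Y_2=0$, while $Y_1$ and $\sD\Phi$ are bounded. Consequently
\begin{equation*}
2\bigl(\abs{\nabla f}-\kappa\bigr)\,\le\,\frac{\abs{\nabla f}^2-\kappa^2}{\kappa}
\,=\,N(\Phi_\xi^2-1)+2T\,\sD\Phi+\frac{(\sD\Phi)^2}{\kappa}\,\le\,C-Y\,.
\end{equation*}
Suppose next that $R>\frac14$. Projecting $-\nabla f$ on the unit vector $(1/w,T)$, we get
\begin{equation*}
\abs{\nabla f}-\kappa\,\ge\,N(\Phi_\xi-1)+T\,\sD\Phi
\,\ge\,-R^{-2}-2+\tfrac12(Y_1+Y_2)\,\ge\,\tfrac12Y-C\,.
\end{equation*}
In both cases $\cH f\le C(1+Y)^{3/2}-(Y/2-C)_+^2$, which is bounded above.
\end{proof}

\begin{theorem}\label{T5.1}
Every simply connected planar $D\in\fD$ of unit area satisfies
\begin{equation*}
\lambda_*(D,\kappa)\,\ge\,\kappa^2+c\,\kappa^{6/7}\qquad\text{for all }\kappa>0\,.
\end{equation*}
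For every large $\kappa$, there is such a domain with
$\lambda_*(D,\kappa)\le\kappa^2+C\kappa^{6/7}$.
\end{theorem}

\begin{proof}
The quantity $\abs{D}\varrho^{7/4}\kappa^{-3/2}$ is invariant under \eqref{E-scale}.
So the second assertion follows by rescaling the domains of Lemma~\ref{L5.2}.
For the first, we must show that $\varrho=1$ implies $\abs{D}\ge c\kappa^{3/2}$.
If $\kappa\le1$, this follows from $\lambda_1(D)\le\varrho$ and the Faber--Krahn inequality.
We may therefore assume that $\kappa>1$ and $\abs{D}<\kappa^2/4$.

Let $t=\kappa+z$ be a regular value with $0<z<1$.
By \eqref{E-degree}, some level curve has $k\ge1$.
Its interior lies in $D$, because $D$ is simply connected.
Take $\ell=t/(1+z^2)\ge\kappa/2$, so that $\mu=1$.
Lemma~\ref{L5.1} applies with $A\le\abs{D}/\ell^2<1$, and shows that \eqref{E-contrib}
is at least $c\kappa^3/\abs{D}$.
By \eqref{E-coarea}, $\abs{D}^2\ge c\kappa^3$.
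\end{proof}

\subsection{Domains with one hole}

Here we need a rougher estimate which applies to closed curves that are not simple.

\begin{lemma}\label{L5.3}
Let $\Omega$ be a bounded planar domain, and let \eqref{E-bike} hold with $0<\mu\le M$
along a smooth curve $\gamma\colon[0,L]\to\Omega$ of unit speed.
Suppose that $\gamma$, followed by a segment of length $l\ge0$, is a closed curve which
is contractible in $\Omega$, and that $L+l\le M$. Then
\begin{equation*}
\beta(L)-\beta(0)+\E^{-M^2}\int_0^L\epsilon\,\D s\,\le\,C_M\bigl(\abs{\Omega}^{1/2}+l\bigr)\,,
\end{equation*}
where $C_M$ depends only on $M$.
\end{lemma}

\begin{proof}
Call the closed curve $\zeta$, and let $b$ be parallel along $\zeta$ with $b(0)=\beta(0)$.
Gronwall's inequality gives $b(L)-\beta(L)\ge\E^{-M^2}\int_0^L\epsilon$, and $b$ changes
by at most $Ml$ along the segment.
So it suffices to bound the total increment of $b$ by $C_M\abs{\Omega}^{1/2}$.

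Translate a square grid of mesh $h=2\abs{\Omega}^{1/2}$ at random.
The probability that $\Omega$ contains a lattice point is at most $\frac14$, and $\zeta$
meets the grid lines at most $2M/h$ times on average.
So we can choose a grid with no lattice point in $\Omega$ and at most $4M/h$ such meetings.

Let $\zeta_1$ be the closed polygon through the centers of the squares that $\zeta$ visits in succession.
Its length is at most $4M$, and $\abs{\zeta-\zeta_1}\le h$ in suitable parametrizations.
It is contractible in the complement of the lattice, and hence in the dual grid.
It therefore reduces to a point by cancelling edges traversed back and forth.
So the parallel function $b_1$ along $\zeta_1$, with $b_1(0)=b(0)$, has total increment zero. Now
\begin{equation*}
b-b_1\,=\,\mu\int\langle e_b^\perp-e_{b_1}^\perp,\D\zeta_1\rangle
+\mu\int\langle e_b^\perp,\D(\zeta-\zeta_1)\rangle\,.
\end{equation*}
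Integration by parts bounds the last term by $Mh(2+M^2)$.
Gronwall's inequality then gives $\abs{b-b_1}\le C_Mh$.
\end{proof}

\begin{theorem}\label{T5.2}
Let $\fD_1$ be the class of planar domains in $\fD$ that have unit area and exactly one hole. Then
\begin{equation}\label{E-main}
\inf_{D\in\fD_1}\lambda_*(D,\kappa)\,=\,\kappa^2+\bigl(3+o(1)\bigr)\bigl(2\pi^4\kappa^2\bigr)^{1/3}
\qquad\text{as }\kappa\to\infty\,,
\end{equation}
and circular annuli realize this expansion.
If $D_\kappa\in\fD_1$ is any family that realizes it, then the holes of
$\kappa^{-1/3}D_\kappa$ converge in measure, after translations, to a disc of radius
$5^{-1/2}(2\pi^4)^{-1/3}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{T4.1} and Remark~\ref{R4.1}.
By scaling, it remains to consider domains $D_n$ with one hole such that
\begin{equation*}
\varrho(D_n,\kappa_n)=1\,,\qquad\kappa_n\to\infty\,,\qquad\abs{D_n}/\kappa_n\to V<\infty\,.
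\end{equation*}
We must show that $V\ge\overline c_2$.
We must also show that, if $V=\overline c_2$, then along a subsequence the translated
holes of $\Omega_n\df D_n/\kappa_n$ converge in measure to a disc of radius $3/\sqrt5$.
Note that $\abs{\Omega_n}\to0$.

Let $\Lambda_n$ be the infimum of the lengths of closed curves in $\Omega_n$ that wind
once around the hole.
We may assume that $\Lambda_n\to\Lambda\in[0,\infty]$.
For almost every $z\in\RR$, the value $\kappa_n+z$ is regular for all large $n$.
Apply Section~\ref{S5.1} with $\ell=\kappa_n$, so that the level curves lie in
$\Omega_n$ and $\mu\to m\df1+z^2$.
Let $F_n(z)$ be the sum of $\int_\gamma\epsilon^{-1}$ over all level curves, and let $F\df\liminf F_n$.
By \eqref{E-coarea}, \eqref{E-contrib} and Fatou's lemma, $V\ge\int_\RR F$.

We claim that if $F(z)<\infty$, then $2\pi/m<\Lambda<\infty$ and
\begin{equation}\label{E-claim}
F(z)\,\ge\,\frac{\Lambda^2}{m\Lambda-2\pi}+\frac{\Lambda^2}{m\Lambda+2\pi}\,.
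\end{equation}
Fix such a $z$, and pass to a subsequence along which $F_n(z)\to F(z)$.
For a level curve of length $L$, equation \eqref{E-bike} and the Cauchy--Schwarz inequality give
\begin{equation}\label{E-CS}
L^2\,\le\,\int_\gamma\epsilon\,\int_\gamma\epsilon^{-1}
\,\le\,\bigl(\mu L-2\pi k(\gamma)\bigr)\int_\gamma\epsilon^{-1}\,.
\end{equation}
In particular, curves with $k\ge0$ have length $L\le\mu F_n$, which is bounded.
They also satisfy $\int_\gamma\abs{\beta'}\le2\mu L$, since $\beta'\le\mu$.

\smallskip
\emph{Step 1: two level curves surround the hole.}
Apply Lemma~\ref{L5.3} with $l=0$ to the contractible level curves with $k\ge0$.
For large $n$, they all have $k=0$ and $\int_\gamma\epsilon=o(1)$.
By \eqref{E-CS} their lengths are $o(1)$, uniformly.
Thus every contractible level curve has $k\le0$.

Suppose that all level curves are contractible.
Their degrees sum to zero by \eqref{E-degree}, so all of them vanish.
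Integration by parts then gives
\begin{equation*}
\int_\gamma\epsilon\,=\,\mu\int_\gamma\langle e_\beta^\perp,\gamma'\rangle
\,\le\,\mu L\int_\gamma\abs{\beta'}\,\le\,2\mu^2L^2\,.
\end{equation*}
By \eqref{E-CS}, each curve contributes at least $1/(2\mu^2)$ to $F_n$, so their number is bounded.
The total variation of $\beta$ over all the curves is therefore $o(1)$.
But $\nabla\psi$ maps $D_n$ onto $\RR^2$, so $e_\beta$ takes every value on the unit circle.
This is a contradiction for large $n$.

Hence some level curve surrounds the hole, and the two boundary curves of $D_n$ lie in
different components $O_+$ and $O_-$ of $\overline{D_n}\setminus\{q<t\}$.
The only noncontractible level curve that bounds the outer component $O_+$ is the
outermost one, $\gamma_+$.
The only one that bounds $O_-$ is the innermost one, $\gamma_-$.
These two curves are distinct, because a level curve has $\{q<t\}$ on one side.
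By \eqref{E-degree}, $k(\gamma_+)\ge1$ and $k(\gamma_-)\ge-1$.

The length of $\gamma_-$ is at least $\Lambda_n$, and $L^2/(\mu L+2\pi)$ increases with $L$.
So \eqref{E-CS} shows that $\Lambda<\infty$ and
\begin{equation}\label{E-inner}
\liminf_{n\to\infty}\int_{\gamma_-}\epsilon^{-1}\,\ge\,\frac{\Lambda^2}{m\Lambda+2\pi}\,.
\end{equation}

\smallskip
\emph{Step 2: removing the excursions of $\gamma\df\gamma_+$.}
The function $L^2/(\mu L-2\pi)$ is not monotone, so a further argument is needed for the outer curve.
Fix $h>0$.
Averaging over translations, we find for large $n$ a square grid of mesh $h$ with these properties:
no lattice point lies in $\overline{\Omega_n}$;
the lines are transversal to $\partial\Omega_n$ and to $\gamma$;
they meet $\gamma$ at most $8L/h$ times;
and they meet $\Omega_n$ in a set of length at most $8\abs{\Omega_n}/h=o(1)$.
Call the components of this last set \emph{gates}.

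The lifts of the gates cut the universal cover of $\Omega_n$ into pieces whose adjacency graph is a tree.
The lift of $\gamma$ is a periodic walk on this tree.
Repeatedly cancel consecutive crossings of the same lifted gate, in every period, until
no such pair remains.
The maximal arcs of $\gamma$ between cancelled pairs are called \emph{excursions}.
They are disjoint, and their number is bounded for fixed $h$.
Each is closed up to a contractible curve by a segment of a gate.
Let $\Delta_i$ be the increments of $\beta$ over the excursions, and let $I$ be the rest of $\gamma$.

Replacing the excursions by their segments gives a curve $\bar\gamma$ that winds once around the hole.
This and Lemma~\ref{L5.3} yield
\begin{equation}\label{E-I1}
\abs{I}\,\ge\,\Lambda-o(1)\,,\qquad\sum_i(\Delta_i)_+\,=\,o(1)\,.
\end{equation}

Let $p_1,\dotsc,p_N=p_0$ be the crossings that were not cancelled.
If there are none, take $N=1$ and let $p_0=p_1$ be any point of $I$.
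Between $p_{j-1}$ and $p_j$, the curve $\bar\gamma$ stays in one closed square.
If crossings remain, their lifted gates form the axis of the deck transformation in the tree.
Every closed curve homotopic to $\gamma$ must then meet these gates in the same cyclic order.
In either case,
\begin{equation*}
\sum_j\abs{p_j-p_{j-1}}\,\le\,\Lambda+o(1)\,.
\end{equation*}
On the arc of $\gamma$ from $p_{j-1}$ to $p_j$, the primitive of $\Ind_I\gamma'$ that
starts at zero has norm at most $2h$, and ends at $p_j-p_{j-1}+o(1)$.
Integrating by parts on each of these arcs, we get
\begin{equation*}
\int_I\langle e_\beta^\perp,\gamma'\rangle\,\le\,\Lambda+2h\int_\gamma\abs{\beta'}+o(1)\,.
\end{equation*}

Now let $h=h_n\to0$ so slowly that all the $o(1)$ terms still tend to zero. By \eqref{E-bike},
\begin{equation}\label{E-I2}
\int_I\epsilon\,=\,\mu\int_I\langle e_\beta^\perp,\gamma'\rangle-2\pi k(\gamma)+\sum_i\Delta_i
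\,\le\,m\Lambda-2\pi+o(1)\,.
\end{equation}
In particular $m\Lambda\ge2\pi$.
Since $\abs{I}^2\le\int_I\epsilon\int_I\epsilon^{-1}$ and $F(z)<\infty$, we deduce from
\eqref{E-I1} that $m\Lambda>2\pi$ and
\begin{equation}\label{E-outer}
\liminf_{n\to\infty}\int_I\epsilon^{-1}\,\ge\,\frac{\Lambda^2}{m\Lambda-2\pi}\,.
\end{equation}
Adding \eqref{E-inner} proves \eqref{E-claim}.

\smallskip
\emph{Step 3: the constant.}
The claim holds for almost every $z$, and $\Lambda$ does not depend on $z$.
Therefore $\sigma\df2\pi/\Lambda\in(0,1]$, and
\begin{equation*}
V\,\ge\,\Lambda\int_\RR\Bigl(\frac1{1-\sigma+z^2}+\frac1{1+\sigma+z^2}\Bigr)\D z\,.
\end{equation*}
This excludes $\sigma=1$, and gives $V\ge2\pi^2J_2(\sigma)\ge\overline c_2$.
We have proved \eqref{E-main}.

\smallskip
\emph{Step 4: the shape.}
Suppose that $V=\overline c_2$.
Then $\sigma=\sqrt5/3$, and equality holds in \eqref{E-claim} for almost every $z$. Fix one such $z$.
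Along the corresponding subsequence, \eqref{E-I1}--\eqref{E-outer} must be asymptotic equalities. Thus
\begin{equation*}
\abs{I}\to\Lambda\,,\quad
\int_I\langle e_\beta^\perp,\gamma'\rangle\to\Lambda\,,\quad
\sum_i\abs{\Delta_i}\to0\,,\quad
\int_I\epsilon\to\Lambda(m-\sigma)\,,\quad
\int_I\epsilon^{-1}\to\frac{\Lambda}{m-\sigma}\,.
\end{equation*}
The first two limits give $\int_I\abs{\gamma'-e_\beta^\perp}^2\to0$.
The last two give $\int_I(\epsilon-m+\sigma)^2/\epsilon\to0$, and hence
$\int_I\abs{\epsilon-m+\sigma}\to0$.
By \eqref{E-bike}, $\int_I\abs{\beta'-\sigma}\to0$.

It follows that, after translations and along a subsequence, $\bar\gamma$ converges
uniformly to a circle of radius $1/\sigma$, traversed once.
The curve $\bar\gamma$ winds once around the hole of $\Omega_n$, and does not wind around
the unbounded component of the complement.
Since $\abs{\Omega_n}\to0$, the holes converge in measure to the disc bounded by this circle.
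\end{proof}

\end{document}
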